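# Differential Quantization with an Arbitrary Codebook

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker guides a server to the minimizer of a smooth, strongly convex function on $\mathbb R^n$. In each iteration the worker names one vector from a finite codebook $\mathcal C$, and the server moves along that vector by an amount fixed in advance. Lin, Kostina and Hassibi bounded the contraction factor of differentially quantized gradient descent (DQ-GD) in this setting through the covering efficiency of the quantizer. We ask which property of the codebook actually determines the contraction factor.

The answer is a max–min of entropies, which we call the *effective rate* $R^\star(\mathcal C)$. For every codebook that surrounds the origin, in every dimension, the infimum of the contraction factor of DQ-GD over quantizer cells and dynamic ranges equals $\max\{\sigma_{\rm GD},2^{-R^\star(\mathcal C)}\}$. Here $\sigma_{\rm GD}$ is the contraction factor of unquantized gradient descent.

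The effective rate equals the bit rate for sign, ternary, sparse and simplex codebooks, and for almost every codebook of a given size. All of these are therefore optimal, however poorly they cover a ball. The achievability result extends to accelerated methods. It also holds for almost every small random perturbation of a geometric sequence of dynamic ranges, if the cells may vary with time.

**Index Terms:** quantized gradient descent, error feedback, vector quantization, linear convergence, random self-similar sets.

## I. Introduction

### A. Motivation and related work

Gradient quantizers are often chosen for their simple reconstruction points. Examples are sign vectors [2], ternary vectors [3], and vertices of a cross-polytope or a simplex [4]. Magnússon et al. [5] study descent along a prescribed finite set of directions, with guarantees governed by the largest angle between a gradient and its nearest available direction. Analyses of error feedback, from [6] to the tight results of Berg Thomsen et al. [7], describe the compressor by its relative error in a single use.

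Lin, Kostina and Hassibi [1] introduce DQ-GD, which uses one quantizer with $2^{nR}$ codewords and rescales it in each iteration. They prove the contraction factor

$$\max\{\sigma_{\rm GD},\ \rho_n2^{-R}\},\tag{1}$$

where $\rho_n\ge1$ is the covering efficiency of the quantizer. With Rogers' coverings, the second term approaches the volume bound $2^{-R}$ as $n\to\infty$. Saha et al. [8] obtain a bounded $\rho_n$ with a polynomial-time encoder. These results favor codebooks that cover a ball well. The server, however, adds up many codewords of different lengths, and a single use of the codebook need not reveal what such sums can do. To our knowledge, the best contraction factor of a *given* codebook has not been studied.

Sums $\sum_t\theta^tc_t$ with $c_t\in\mathcal C$ form a self-similar set. For $\mathcal C=\{\pm1\}$ they are the redundant expansions used in analog-to-digital conversion [9]. For a triangle they form a fat Sierpiński gasket, which can have zero area even when counting permits positive area [10]. For randomized sets on the line, interior points are obtained in [11]–[14]. We need a result of this kind in $\mathbb R^n$, where subspaces create additional obstructions, and we need it at the exact threshold.

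Our proof borrows several ideas. Reserving every $k$th digit to supply Fourier decay is due to Shmerkin [15]. High moments are used to prove continuity of random densities in [14]. Entropy conditions along flags of subspaces appear in Ford, Green and Koukoulopoulos [16], and a similar minimum over subgroups gives the capacity of group codes [17]. Encoding with look-ahead is a known technique in data conversion [18].

### B. Contributions

For a random codeword $X\sim P$ and a linear subspace $V\subseteq\mathbb R^n$, let $H(X+V)$ be the entropy, in bits, of the coset containing $X$. Define

$$R^\star(\mathcal C)\triangleq\max_{P}\ \min_{V\ne\mathbb R^n}\ \frac{H(X+V)}{\operatorname{codim}V}.\tag{2}$$

An observer who sees the server's moves only modulo $V$ receives $H(X+V)$ bits per iteration and must locate $\operatorname{codim}V$ coordinates of the minimizer. We show that these are the only obstructions a codebook creates:

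$$\inf_{\mathsf q,\{r_t\}}\sigma_{\text{DQ-GD}}=\max\bigl\{\sigma_{\rm GD},\ 2^{-R^\star(\mathcal C)}\bigr\}.\tag{3}$$

The infimum is over quantizers $\mathsf q$ with codebook $\mathcal C$ and over dynamic ranges $\{r_t\}$. The algorithm is that of [1], unchanged.

We then show that $R^\star=R$ for every codebook with an irreducible symmetry group, for every simplex, and for almost every codebook. Thus the factor $\rho_n$ in (1) can be removed in every dimension, with as few as $n+1$ codewords.

These results concern the exponent. Our encoders search exhaustively over blocks of codewords, and we do not bound the block length or the constant in front of the exponential.

Section II describes the algorithms and Section III gives their convergence rates. Section IV contains the converses, and Section V evaluates (2). Complete proofs are in the appendices.

## II. Differentially Quantized Algorithms

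### A. Codebooks and quantizers

A *codebook* is a finite set $\mathcal C\subset\mathbb R^n$ whose convex hull has the origin in its interior. Without this condition all steps lie in a half-space, and some minimizers cannot be approached. We write $N=|\mathcal C|=2^{nR}$.

A *quantizer* is a map $\mathsf q:\mathbb R^n\to\mathcal C$, and its *cells* are the preimages of the codewords. As in [1], it need not select the nearest codeword. The *dynamic ranges* $r_t>0$ do not depend on the objective.

### B. Differentially Quantized Gradient Descent

Let $x_t$ be the iterates of gradient descent (GD) with stepsize $\eta$, and let $g_t=\nabla f(x_t)$. DQ-GD starts from $\hat x_0=x_0$ and $e_{-1}=0$, and repeats

$$u_t=g_t-e_{t-1},\qquad q_t=r_t\,\mathsf q(u_t/r_t),\qquad e_t=q_t-u_t,\qquad \hat x_{t+1}=\hat x_t-\eta q_t.\tag{4}$$

The last update is performed by the server. The worker recovers its query point as $x_t=\hat x_t+\eta e_{t-1}$.

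Summing (4) gives $u_t=\sum_{i\le t}g_i-\sum_{i<t}q_i$. Hence

$$u_0=g_0,\qquad u_{t+1}=u_t-q_t+g_{t+1},\qquad \hat x_t=x_{t+1}+\eta u_t.\tag{5}$$

### C. Other base methods

The worker may instead run any *base method* with iterates $x_t$, and put $g_t=(x_t-x_{t+1})/\eta$ in (4). Relations (5) remain true. Any momentum is then kept by the worker, and the server is unchanged.

## III. Convergence Rates of DQ Algorithms

### A. Definitions

We write $\mathcal B(y,\delta)$ for the closed Euclidean ball with center $y$ and radius $\delta$. Fix $L>\mu>0$ and $D>0$, and put $\kappa=L/\mu$. The class $\mathcal F_n$ consists of the $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$ whose minimizer $x_f^*$ lies in $\mathcal B(x_0,D)$. The *contraction factor* of an algorithm $\rm A$ is

$$\sigma_{\rm A}\triangleq\sup_{f\in\mathcal F_n}\limsup_{T\to\infty}\|\hat x_T-x_f^*\|^{1/T}.$$

A base method *has rate* $\sigma\in(0,1)$ if $\|x_t-x_f^*\|\le C\sigma^t$ for all $t$ and all $f\in\mathcal F_n$, with one constant $C$. We take $\eta=2/(L+\mu)$, for which GD has rate $\sigma_{\rm GD}=(\kappa-1)/(\kappa+1)$ [19, Th. 2.1.15]. The triple momentum method has rate $1-1/\sqrt\kappa$ [20].

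Subspaces induce only finitely many partitions of $\mathcal C$. Therefore (2) maximizes a minimum of finitely many continuous concave functions of $P$, and both extrema are attained. Theorem V.1 shows that $R^\star>0$.

### B. Convergence with one quantizer

**Theorem III.1 (Achievability).** *Fix a codebook $\mathcal C$ and a base method of rate $\sigma$. Let $\theta\in[\sigma,1)$ satisfy $\theta>2^{-R^\star(\mathcal C)}$. There exist a quantizer $\mathsf q:\mathbb R^n\to\mathcal C$, dynamic ranges $\{r_t\}$ and a constant $C$ such that (4) satisfies*

$$\|\hat x_t-x_f^*\|\le C\theta^t\qquad\text{for all }t\ge0,\ f\in\mathcal F_n.\tag{6}$$

*Proof sketch.* Draw weights $a_t$ at random and consider the sums $\sum_{t<m}a_t\theta^tc_t$. With positive probability, they approximate *every* point of a ball of fixed radius with error much smaller than $\theta^m$ (Appendix A). An encoder that looks ahead to the end of a block of $m$ iterations can then shrink its uncertainty by the desired factor and absorb the gradients that arrive meanwhile.

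This encoder must know its position in the block. We append one long step to each block, which makes the position readable from $u_t/r_t$. A single map $\mathsf q$ then serves all iterations. See Appendix B for the proof. ∎

In particular, if $2^{-R^\star}<\sigma$, the rate of the base method is attained exactly. With the triple momentum method, every factor above $\max\{1-1/\sqrt\kappa,2^{-R^\star}\}$ is attained.

### C. Convergence with nearly geometric dynamic ranges

If the cells may depend on time, the long steps are unnecessary, and almost any slightly perturbed geometric sequence will do.

**Theorem III.2 (Random dynamic ranges).** *Let $\max\{\sigma,2^{-R^\star(\mathcal C)}\}<\theta<1$ and $\varepsilon>0$. Let $a_0,a_1,\ldots$ be independent and uniform on $[1,1+\varepsilon]$. For almost every realization, there exist positive numbers $\Gamma,r_0,\ldots,r_{n-1}$ and quantizers $\mathsf q^{(t)}:\mathbb R^n\to\mathcal C$ such that (6) holds when iteration $t$ uses $\mathsf q^{(t)}$ and*

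$$r_t=\Gamma a_t\theta^t,\qquad t\ge n.$$

*Proof sketch.* Use blocks of growing length. By the Borel–Cantelli lemma, all but finitely many of them have the approximation property above. See Appendix B for the proof. ∎

*Remark III.1.* The theorem fails for $\varepsilon=0$. For a triangle in the plane, $2^{-R^\star}=1/\sqrt3$ by Theorem V.1. At the larger ratio $\theta=(\sqrt5-1)/2$, the sums $\sum_t\theta^tc_t$ form a set of zero area [10, Prop. 4.1]. With those dynamic ranges, the iterates miss almost every minimizer, whatever the encoder does.

## IV. Converses

### A. Algorithms with a linear server

**Definition IV.1.** An algorithm belongs to $\mathcal A(\mathcal C)$ if its iterates have the form

$$\hat x_T=x_0+\sum_{t<T}\lambda_{T,t}\,c_t,\qquad c_t\in\mathcal C,\tag{7}$$

where the real numbers $\lambda_{T,t}$ do not depend on $f$. The codewords may depend on $f$ arbitrarily.

This class contains the algorithms of Section III and the single-worker algorithms of [1], including those with momentum at the server. It expresses that codewords are used as directions. A server that could reinterpret them as arbitrary labels would be affected only by their number.

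**Theorem IV.1 (Converse within $\mathcal A(\mathcal C)$).** *Fix an algorithm in $\mathcal A(\mathcal C)$. For almost every $y\in\mathcal B(x_0,D)$, every $f\in\mathcal F_n$ with minimizer $y$ satisfies*

$$\liminf_{T\to\infty}\|\hat x_T-y\|^{1/T}\ge2^{-R^\star(\mathcal C)}.$$

*Proof sketch.* Group the sequences of codewords by their empirical distribution $P$. Within each group, apply a volume argument modulo the subspace that is worst for $P$. See Appendix C for the proof. ∎

### B. The optimal contraction factor of DQ-GD

The lower bound $\sigma_{\rm GD}$ is argued in [1] by passing to infinite rate. Since our codebook is fixed, we give a direct proof in Appendix C.

**Theorem IV.2 (Converse for DQ-GD).** *For any quantizers and dynamic ranges, $\sigma_{\text{DQ-GD}}\ge\sigma_{\rm GD}$.*

Theorems III.1, IV.1 and IV.2 together prove (3). The infimum there is attained whenever $R^\star>\log_2(1/\sigma_{\rm GD})$.

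## V. Effective Rates of Particular Codebooks

**Theorem V.1 (Evaluation of $R^\star$).**

1. *Every codebook satisfies $\frac1n\log_2(n+1)\le R^\star\le R$.*
2. *If $\mathcal C$ is invariant under a group of linear maps acting irreducibly on $\mathbb R^n$, then $R^\star=R$.*
3. *$R^\star=R$ for every simplex, and for Lebesgue-almost every codebook of any given size $N\ge n+1$.*
4. *A product $\mathcal C_1\times\cdots\times\mathcal C_n$ of scalar codebooks has $R^\star=\min_i\log_2|\mathcal C_i|$.*

*Proof.* Appendix D. ∎

By part 1, every codebook attains $\sigma_{\rm GD}$ once $\kappa\ge1+2n/\ln(n+1)$. Part 2 covers every codebook that is invariant under permutations and sign changes of the coordinates, with uniform or nonuniform levels. Part 4 shows that $R^\star$ can be far below $R$.

To compare with (1), recall that $\rho_n2^{-R}$ is the covering radius of the quantizer divided by the radius $r$ of the largest centered ball in its domain. Suppose a unit vector $v$ satisfies $\langle v,c\rangle\le\gamma\|c\|$ for all codewords. Then $rv$ is at distance at least $r\sqrt{1-\gamma^2}$ from $\mathcal C$. Hence $\rho_n2^{-R}\ge\sqrt{1-\gamma^2}$ for every scaling and every choice of cells. Taking $v$ along an axis, along a diagonal, or opposite to a vertex gives the middle column below.

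| Codebook | $\rho_n2^{-R}$ is at least | $2^{-R^\star}$ |
|---|---|---|
| $\{\pm1\}^n$ | $\sqrt{1-1/n}$ | $1/2$ |
| One entry $\pm1$, the rest zero | $\sqrt{1-1/n}$ | $(2n)^{-1/n}$ |
| $k$ entries $\pm1$, the rest zero | $\sqrt{1-k/n}$ | $\bigl(2^k\binom nk\bigr)^{-1/n}$ |
| Centered regular simplex | $\sqrt{1-1/n^2}$ | $(n+1)^{-1/n}$ |

The value $1/2$ in the first row can also be reached by using scalar expansions [9] in each coordinate. The remaining codebooks do not decouple in this way. When communication is the bottleneck and $n$ is large, the exponent improves on (1) by a factor of at least about $2\ln(2n)$ in the second row, and $2n\ln(n+1)$ in the last.

The maximization over $P$ in (2) is needed. In the plane, take $(0,\pm1)$ together with $M\ge27$ nonzero points on the horizontal axis, lying on both sides of the origin. The horizontal subspace has three occupied cosets, so $R^\star\le\log_23$. Giving each coset mass $1/3$, spread evenly within it, attains this value. Indeed $H(X)\ge2\log_23$, and every nonhorizontal line contains at most two codewords. For the uniform distribution, the minimum in (2) tends to zero as $M\to\infty$.

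## VI. Conclusion

The best contraction factor of DQ-GD depends on the codebook only through the effective rate (2). A codebook wastes bits exactly when some projection of a uniformly drawn codeword carries less than its proportional share of the entropy. Irreducible symmetry or generic position rules this out.

We have not determined how short the blocks can be, whether the encoder can be made efficient, or for which ratios exactly geometric dynamic ranges suffice.

## Appendix A. Random Sums of Codewords

The first lemma is the only point at which the achievability proof uses (2). It shows that several independent codeword sequences, stacked together, quickly span the whole space.

**Lemma A.1 (Growth of the span).** *Let $2^{-R^\star}<\beta<1$, let $p\ge1$ be an integer, and put $d=pn$. There is a probability measure $Q$ on sequences of codewords with the following property. Let $W^1,\ldots,W^p$ be independent with law $Q$, and put $\mathbf W_t=(W^1_t,\ldots,W^p_t)\in\mathbb R^d$. Let $t_i$ be the first $t$ at which $\mathbf W_0,\ldots,\mathbf W_t$ span a space of dimension $i$. Then*

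$$\mathbb E\,\beta^{-(t_1+\cdots+t_d)}<\infty.$$

*In particular, every $t_i$ is finite almost surely.*

*Proof.* Let $P$ attain (2). For a subspace $U\subseteq\mathbb R^n$ and $c\in\operatorname{supp}P$, put $\imath_U(c)=-\log_2P(c+U)$. There are finitely many such functions, and

$$\mathbb E\,\imath_U(X)=H(X+U)\ge R^\star\operatorname{codim}U.$$

Fix $\gamma>0$ with $2^{-R^\star+p\gamma}<\beta$. Let $\mathcal T$ be the set of sequences $(w_l)$ in $\operatorname{supp}P$ such that

$$\sum_{l=t}^{t'-1}\imath_U(w_l)\ge(t'-t)R^\star\operatorname{codim}U-\gamma t'-K\tag{8}$$

for all $U$ and all $0\le t\le t'$. By the strong law of large numbers, we can choose $K$ so that an i.i.d. sequence with law $P$ lies in $\mathcal T$ with probability at least $1/2$. Let $Q$ be the law of that sequence conditioned on $\mathcal T$.

*One time step.* For a subspace $V\subseteq(\mathbb R^n)^p$, let $V^{(j)}\subseteq\mathbb R^n$ consist of the $j$th components of those vectors of $V$ whose first $j-1$ components vanish. Then $\sum_j\operatorname{codim}V^{(j)}=\operatorname{codim}V$. Put $I_V(\mathbf w)=\sum_j\imath_{V^{(j)}}(w^j)$. We claim that

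$$\sum_{\mathbf w\in V\cap(\operatorname{supp}P)^p}P^{\otimes p}(\mathbf w)\,2^{I_V(\mathbf w)}\le1.\tag{9}$$

The summand equals $\prod_jP(w^j)/P(w^j+V^{(j)})$. For $\mathbf w\in V$, the components $w^1,\ldots,w^{j-1}$ determine the coset $w^j+V^{(j)}$. Summing over $w^p$, then over $w^{p-1}$, and so on, each sum is at most one. This proves (9), which is a weighted form of Odlyzko's bound [21].

*Many time steps.* Fix $T$, and put $\bar t_i=\min\{t_i,T\}$ and $\bar t_0=-1$. Let $E$ be an event that prescribes the values of all $\bar t_i$, and of $\mathbf W_{\bar t_i}$ whenever $\bar t_i<T$. Let $V_i$ be the span of the first $i$ prescribed vectors, with $V_0=\{0\}$. With the prescribed values held fixed, define

$$Z=\prod_{i=1}^d\ \prod_{\bar t_{i-1}<t<\bar t_i}\mathbf 1\{\mathbf W_t\in V_{i-1}\}\,2^{I_{V_{i-1}}(\mathbf W_t)}.$$

If all symbols are i.i.d. with law $P$, then $\mathbb EZ\le1$ by (9).

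On $E\cap\mathcal T^p$ all the indicators equal one, and (8) gives

$$\log_2Z\ge\sum_{i=1}^d\Bigl[(\bar t_i-\bar t_{i-1}-1)(d-i+1)R^\star-p\gamma\bar t_i-pK\Bigr]\ge(R^\star-p\gamma)\sum_i\bar t_i-K',$$

where $K'$ does not depend on $T$ or $E$. When $\bar t_{i-1}=T$, the inner product in $Z$ is empty and the bracket is negative, so those indices cause no difficulty. Markov's inequality yields

$$Q^{\otimes p}(E)\le2^{p+K'}\,2^{-(R^\star-p\gamma)\sum_i\bar t_i}.$$

There are at most $N^{pd}$ choices of the prescribed vectors. Consequently

$$\mathbb E\,\beta^{-\sum_i\bar t_i}\le N^{pd}\,2^{p+K'}\Bigl(\sum_{t\ge0}\bigl(2^{-R^\star+p\gamma}/\beta\bigr)^t\Bigr)^d.$$

The right side is finite and independent of $T$. Monotone convergence completes the proof. ∎

In the rest of this appendix, fix $2^{-R^\star}<\alpha<\theta<1$, and let the $a_t$ be independent and uniform on $[1,1+\varepsilon]$. Constants depend only on $\mathcal C,\alpha,\theta,\varepsilon$.

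**Lemma A.2 (Random sums fill a ball).** *There are $C,s>0$ such that, for every deterministic sequence with $\alpha^t\le b_t\le\theta^t$ and every $\delta>0$, the set*

$$\mathcal K=\Bigl\{\sum_{t\ge0}a_tb_tc_t:\ c_t\in\mathcal C\Bigr\}$$

*contains a ball of radius $\delta$ with probability at least $1-C\delta^s$.*

*Proof.* The set $\mathcal K$ is compact and lies in $\mathcal B(0,M_0)$ for a constant $M_0$. We construct a probability measure on it with a Hölder continuous density.

Choose $k\ge2$ with $\beta\triangleq\alpha^{k/(k-1)}>2^{-R^\star}$. Call the times $kj-1$, $j\ge1$, *reserved*. List the other times as $\tau(0)<\tau(1)<\cdots$. Then $\tau(j)\le jk/(k-1)$, so $b_{\tau(j)}\ge\beta^j$. We write $\hat\nu(\xi)=\int e^{-\mathrm i\langle\xi,x\rangle}\,d\nu(x)$.

*Step 1: the reserved times.* Given the weights, let $\nu_2$ be the law of $\sum_{t\text{ reserved}}a_tb_tc_t$, with the $c_t$ independent and uniform on $\mathcal C$. We show that, for some even integer $p$,

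$$\mathbb E|\hat\nu_2(\xi)|^p\le C\|\xi\|^{-(n+2)}\qquad(\xi\ne0).\tag{10}$$

Let $w>0$ be the minimal width of the convex hull of $\mathcal C$. Choose $c,c'\in\mathcal C$ with $\omega\triangleq\langle\xi,c-c'\rangle\ge w\|\xi\|$. Pairing these two codewords in each factor of $\hat\nu_2$ gives

$$|\hat\nu_2(\xi)|\le\prod_{t\text{ reserved}}h(a_tb_t\omega),\qquad h(y)=1-\tfrac2N\bigl(1-|\cos(y/2)|\bigr).$$

The function $h$ is $2\pi$-periodic, takes values in $[0,1]$, and is less than one almost everywhere. Fix an even $p$ with $\frac1\pi\int_0^{2\pi}h^p\le\alpha^{k(n+2)}$.

If $\varepsilon b_t\omega\ge2\pi$, then $a_tb_t\omega$ is uniform on an interval at least one period long. In that case $\mathbb E\,h(a_tb_t\omega)^p\le\alpha^{k(n+2)}$. Let $J$ be the number of $j\ge1$ with $\varepsilon w\|\xi\|\alpha^{kj}\ge2\pi$. Independence gives $\mathbb E|\hat\nu_2(\xi)|^p\le\alpha^{k(n+2)J}$. Since $\alpha^{k(J+1)}<2\pi/(\varepsilon w\|\xi\|)$, (10) follows.

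*Step 2: the other times.* Take $Q$ from Lemma A.1 for these $\beta$ and $p$, and put $d=pn$. Given the weights, let $\nu_1$ be the law of $\sum_ja_{\tau(j)}b_{\tau(j)}W_j$ with $W\sim Q$. We show that, for $M\ge2$,

$$\int_{\max_i\|\xi_i\|\le M}\Bigl|\mathbb E\prod_{i=1}^p\hat\nu_1(\xi_i)\Bigr|\,d\boldsymbol\xi\le C(\log M)^d,\tag{11}$$

where $\boldsymbol\xi=(\xi_1,\ldots,\xi_p)\in\mathbb R^d$.

Let $\chi(y)=\mathbb Ee^{-\mathrm ia_0y}$, so that $|\chi(y)|\le\min\{1,2/(\varepsilon|y|)\}$. Introduce $p$ independent copies of $W$ and average over the weights first:

$$\mathbb E\prod_{i=1}^p\hat\nu_1(\xi_i)=\mathbb E_W\prod_{j\ge0}\chi\bigl(b_{\tau(j)}\langle\boldsymbol\xi,\mathbf W_j\rangle\bigr).$$

Take absolute values inside $\mathbb E_W$, and keep only the factors with $j\in\{t_1,\ldots,t_d\}$.

The vectors $\mathbf W_{t_1},\ldots,\mathbf W_{t_d}$ form one of finitely many bases of $\mathbb R^d$. The substitution $y_i=\langle\boldsymbol\xi,\mathbf W_{t_i}\rangle$ therefore has Jacobian bounded away from zero, and it maps the domain into $[-CM,CM]^d$. For $0<b\le1$,

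$$\int_{-CM}^{CM}|\chi(by)|\,dy\le C'b^{-1}\log M.$$

The left side of (11) is thus at most $C(\log M)^d\,\mathbb E\beta^{-(t_1+\cdots+t_d)}$. Lemma A.1 gives (11).

*Step 3: frequency bands.* The probability measure $\nu=\nu_1*\nu_2$ is supported on $\mathcal K$. Its two factors depend on disjoint sets of weights, so they are independent.

Fix a real, even Schwartz function $\varphi$ with $\hat\varphi=1$ on $\mathcal B(0,1)$ and $\hat\varphi=0$ outside $\mathcal B(0,2)$. Put

$$\varphi_\ell(x)=2^{n\ell}\varphi(2^\ell x),\qquad F_0=\varphi*\nu,\qquad F_\ell=(\varphi_\ell-\varphi_{\ell-1})*\nu\quad(\ell\ge1).$$

For $\ell\ge1$, the function $F_\ell$ is real, and its frequencies lie in $\Omega_\ell=\{2^{\ell-1}\le\|\xi\|\le2^{\ell+1}\}$. Since $p$ is even, $|F_\ell|^p=F_\ell^p$, and Fourier inversion gives

$$\mathbb E|F_\ell(x)|^p\le C\int_{\Omega_\ell^p}\Bigl|\mathbb E\prod_i\hat\nu_1(\xi_i)\Bigr|\,\Bigl|\mathbb E\prod_i\hat\nu_2(\xi_i)\Bigr|\,d\boldsymbol\xi.$$

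By Hölder's inequality and (10), the second factor is at most $C2^{-\ell(n+2)}$. Hence (11) gives $\mathbb E|F_\ell(x)|^p\le C\ell^d2^{-\ell(n+2)}$ for every $x$.

For $\|x\|\ge M_0+1$, the decay of $\varphi$ gives the deterministic bound

$$|F_\ell(x)|\le C2^{-\ell(n+1)}(\|x\|-M_0)^{-2n-1}.$$

Integrating these two estimates over their respective regions, we obtain

$$\mathbb E\|F_\ell\|_p^p\le C2^{-\ell(n+1)}.\tag{12}$$

This also holds for $\ell=0$, because $\|F_0\|_p\le\|\varphi\|_p$.

*Step 4: a continuous density.* Since $F_\ell=F_\ell*\varphi_{\ell+1}$, Hölder's inequality gives

$$Y_\ell\triangleq\|F_\ell\|_\infty+2^{-\ell}\|\nabla F_\ell\|_\infty\le C2^{\ell n/p}\|F_\ell\|_p.$$

By (12), $\mathbb EY_\ell\le C2^{-\ell/p}$. Put $s=1/(2p)$ and $Y=2\sum_\ell2^{\ell s}Y_\ell$. Then $\mathbb EY\le C$.

Almost surely, $\sum_\ell F_\ell$ therefore converges uniformly to a function $F$ satisfying

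$$|F(x)-F(x')|\le\sum_\ell2Y_\ell\min\{1,2^\ell\|x-x'\|\}\le Y\|x-x'\|^s.$$

The partial sums are $\varphi_\ell*\nu$, and they converge to $\nu$ as distributions. So $F$ is a continuous density of $\nu$, and it vanishes outside $\mathcal K$.

The maximum of $F$ is at least $v_0=1/\operatorname{vol}\mathcal B(0,M_0)$. If $Y\delta^s<v_0$, then $F$ is positive on the ball of radius $\delta$ about a maximizer, and this ball lies in $\mathcal K$. Markov's inequality applied to $Y$ finishes the proof. ∎

**Lemma A.3 (Finite blocks).** *There are $C_0,s>0$ such that, for every $m\ge1$ and $\delta>0$, the following holds with probability at least $1-C_0\delta^s$. For some $y$ with $\|y\|\le C_0$, every point of $\mathcal B(y,\delta)$ is within $C_0\alpha^m$ of a sum $\sum_{t<m}a_t\theta^tc_t$ with $c_t\in\mathcal C$.*

*Proof.* Apply Lemma A.2 with $b_t=\theta^t$ for $t<m$ and $b_t=\alpha^t$ for $t\ge m$. The terms with $t\ge m$ have total norm at most a constant times $\alpha^m$. ∎

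## Appendix B. Convergence Analyses

### A. Normalization and the look-ahead rule

A base method of rate $\sigma$ satisfies $\|g_t\|\le C\sigma^t$ uniformly over $\mathcal F_n$. In the recursion for $u_t$, multiplying all dynamic ranges by $\Gamma$ is equivalent to dividing $g_t$ and $u_t$ by $\Gamma$. We may therefore assume

$$\|g_t\|\le\zeta\sigma^t,\tag{13}$$

where $\zeta>0$ is as small as we wish and is chosen last. By (5), it suffices to prove $\|u_t\|\le C\theta^t$.

Given a target $v\in\mathbb R^n$ and an end time $T$, define for $t\le T$

$$\Delta_t(u)=\min_{c_t,\ldots,c_{T-1}\in\mathcal C}\Bigl\|u-v-\sum_{i=t}^{T-1}r_ic_i\Bigr\|.$$

In particular, $\Delta_T(u)=\|u-v\|$. At time $t<T$, the *look-ahead rule* outputs the first symbol of a minimizing word for $u=u_t$, with ties broken lexicographically. The rest of that word remains available at time $t+1$, so (5) gives

$$\Delta_{t+1}(u_{t+1})\le\Delta_t(u_t)+\|g_{t+1}\|.\tag{14}$$

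In both proofs below, fix $\alpha\in(2^{-R^\star},\theta)$.

### B. Proof of Theorem III.1

*The block.* Apply Lemma A.3 with $\varepsilon=1$. Choose $\delta>0$ with $C_0\delta^s<1$. Then choose $m$ with $C_0\alpha^m\le\Theta\delta/2$, where $\Theta=\theta^{m+1}$.

The numbers $a_i\theta^i$ are distinct almost surely. We thus obtain distinct positive numbers $\bar r_0,\ldots,\bar r_{m-1}$ and a point $y$ such that

$$\mathcal B(y,\delta)\subseteq\bar r_0\mathcal C+\cdots+\bar r_{m-1}\mathcal C+\mathcal B(0,\Theta\delta/2).\tag{15}$$

Fix a nonzero codeword $c^\circ$ and a large number $A$. Put

$$\bar r_m=A,\qquad z=\frac{y+Ac^\circ}{1-\Theta},\qquad v=z-y=Ac^\circ+\Theta z.$$

After $t_0$ initial steps, specified below, the dynamic ranges are

$$r_{t_0+j(m+1)+i}=\Theta^j\bar r_i,\qquad j\ge0,\quad0\le i\le m.$$

*The quantizer.* For $0\le i\le m$ define

$$\mathcal U_i=\mathcal B(v,\Theta\delta)+\sum_{l=i}^{m-1}\bar r_l\,\mathcal C,\qquad\mathcal D_i=\mathcal U_i/\bar r_i.$$

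Let $\bar c=c^\circ/(1-\Theta)$. As $A\to\infty$, each $\mathcal D_i$ with $i<m$ stays within a bounded distance of $A\bar c/\bar r_i$, while $\mathcal D_m$ shrinks to $\bar c$. Fix $A$ so large that $z\neq 0$ and the compact sets $\mathcal D_0,\ldots,\mathcal D_m$ are pairwise disjoint and avoid the origin.

On $\mathcal D_m$, set $\mathsf q=c^\circ$. For $i<m$ and $w\in\mathcal D_i$, let $\mathsf q(w)$ be the first symbol of a word minimizing

$$\Bigl\|\bar r_iw-v-\sum_{l=i}^{m-1}\bar r_lc_l\Bigr\|.$$

*The invariant.* We claim that

$$\|\Theta^{-j}u_{t_0+j(m+1)}-z\|\le\delta\tag{16}$$

holds for all $j$ if it holds for $j=0$. Assume it for some $j$, and divide all vectors and ranges in block $j$ by $\Theta^j$. Number the times of this block from $0$, and take target $v$ and end time $m$.

By (15) and (16), the initial value of $\Delta$ is at most $\Theta\delta/2$. Since $\sigma\le\theta$, the next $m+1$ rescaled inputs $g_t$ have total norm at most $\zeta/(1-\theta)$. We require this to be at most $\Theta\delta/2$.

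Now use induction on $i\le m$. The bound $\Delta_i\le\Theta\delta$ means that the rescaled state lies in $\mathcal U_i$. The quantizer input then lies in $\mathcal D_i$, so for $i<m$ the quantizer applies the look-ahead rule. By (14), $\Delta_{i+1}$ exceeds $\Delta_0$ by at most the total norm of the inputs so far, and hence $\Delta_{i+1}\le\Theta\delta$.

At $i=m$ the quantizer subtracts $Ac^\circ$. Including the last input, the resulting state is within $\Theta\delta$ of $v-Ac^\circ=\Theta z$. This is (16) for $j+1$.

*The initial steps.* The codewords positively span $\mathbb R^n$. By Carathéodory's theorem for cones,

$$-z=\sum_{i=1}^k\lambda_ic^{(i)},$$

with $\lambda_i>0$ and linearly independent codewords $c^{(i)}$. Let step $0$ use codeword $c^{(1)}$ and range $\lambda_1$. Split each remaining term into $l$ equal steps. This defines $t_0$ and pairs $(r_t,c_t)$ for $t<t_0$.

Put $\tilde u_t=-\sum_{i<t}r_ic_i$, so that $\tilde u_0=0$ and $\tilde u_{t_0}=z$. For $1\le t<t_0$, the points $\tilde u_t$ are distinct and have the same coefficient $-\lambda_1$ on $c^{(1)}$. Hence no two of them are proportional, and their norms are bounded below independently of $l$.

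For large $l$, the points $\tilde u_t/r_t$ with $0\le t<t_0$ are therefore distinct and lie outside $\bigcup_i\mathcal D_i$. Surround them by small disjoint balls that avoid $\bigcup_i\mathcal D_i$, and set $\mathsf q=c_t$ on the $t$th ball. Define $\mathsf q$ arbitrarily on the rest of $\mathbb R^n$.

As long as the intended codewords are output, $\|u_t-\tilde u_t\|\le\zeta/(1-\sigma)$. For small $\zeta$, each input $u_t/r_t$ thus falls in its own ball, and (16) holds for $j=0$.

Finally, the sets $\mathcal U_i$ are bounded, so $\|u_t\|\le C\Theta^j$ throughout block $j$. Hence $\|u_t\|\le C'\theta^t$ for all $t$. ∎

### C. Proof of Theorem III.2

Use normalization (13), with $r_t=a_t\theta^t$ for $t\ge n$. Let block $j$ consist of the times $j^2\le t<(j+1)^2$, and put $\delta_j=j^{-2/s}\theta^{j^2}$.

Apply Lemma A.3 to the weights in block $j$, with $m=2j+1$ and $\delta=j^{-2/s}$. The failure probabilities are at most $C_0j^{-2}$, which is summable. Moreover, $C_0\alpha^{2j+1}\theta^{j^2}\le\delta_{j+1}/2$ for large $j$. Almost surely, then, there is a $j_0\ge n$ such that each $j\ge j_0$ admits a point $y_j$ with $\|y_j\|\le C_0\theta^{j^2}$ and

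$$\mathcal B(y_j,\delta_j)\subseteq\sum_{t\in\text{block }j}r_t\,\mathcal C+\mathcal B(0,\delta_{j+1}/2).\tag{17}$$

Put $z_j=\sum_{i\ge j}y_i$. In block $j\ge j_0$, use the look-ahead rule with target $z_{j+1}$ and end time $(j+1)^2$. Since $\sigma<\theta$, we can choose $\zeta$ so that

$$\frac{\zeta\sigma^{j^2}}{1-\sigma}\le\frac{\delta_{j+1}}2\qquad\text{for all }j.$$

Suppose $\|u_{j^2}-z_j\|\le\delta_j$. By (17) and (14), $\Delta_t(u_t)\le\delta_{j+1}$ for $j^2\le t\le(j+1)^2$. At the end time, this is the same supposition for $j+1$. Within the block it gives

$$\|u_t\|\le\|z_{j+1}\|+\max_{c\in\mathcal C}\|c\|\sum_{i\ge t}r_i+\delta_{j+1}\le C\theta^t.$$

To start the induction, use constant quantizers before time $j_0^2$. Choose their codewords arbitrarily for $n\le t<j_0^2$. Every vector is a nonnegative combination of $n$ codewords, and hence a limit of positive combinations. We can therefore choose $r_t>0$ and $c_t$ for $t<n$ so that

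$$\Bigl\|z_{j_0}+\sum_{t<j_0^2}r_tc_t\Bigr\|\le\delta_{j_0}/2.$$

Taking also $\zeta/(1-\sigma)\le\delta_{j_0}/2$ gives $\|u_{j_0^2}-z_{j_0}\|\le\delta_{j_0}$. ∎

## Appendix C. Converses

### A. Proof of Theorem IV.1

Fix $0<\theta<2^{-R^\star}$. Words $(c_0,\ldots,c_{T-1})$ have at most $(T+1)^N$ empirical distributions. Fix one of them, $P$. By (2), some subspace $V$ of codimension $k\ge1$ satisfies $H(X+V)\le kR^\star$ for $X\sim P$.

All words with empirical distribution $P$ yield coset sequences $(c_t+V)_{t<T}$ with one common empirical distribution, whose entropy is $H(X+V)$. There are at most $2^{TH(X+V)}$ such sequences [22, Th. 11.1.3]. By (7), the coset sequence determines $\hat x_T+V$. These words therefore place $\hat x_T$ in at most $2^{kTR^\star}$ translates of $V$.

The points of $\mathcal B(x_0,D)$ within $\theta^T$ of one translate have volume at most $(2\theta^T)^k(2D)^{n-k}$. Sum over translates and over $P$, and use $k\ge1$ and $2^{R^\star}\theta<1$. The points within $\theta^T$ of *some* possible value of $\hat x_T$ then have volume at most

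$$C(T+1)^N\bigl(2^{R^\star}\theta\bigr)^T.$$

This is summable in $T$. By the Borel–Cantelli lemma, almost every $y$ belongs to only finitely many of these sets. Let $\theta$ increase to $2^{-R^\star}$ along a sequence. ∎

### B. Proof of Theorem IV.2

In DQ-GD, $\hat x_T$ is a function of $g_0,\ldots,g_{T-1}$. Take $x_0=0$, and write $\sigma=\sigma_{\rm GD}$ and $\sigma'=\sigma(1-\sigma)/2$. Consider sequences $(\omega_t)_{t\ge1}$ with $\omega_t\in\{\sigma,\sigma'\}$ when $t$ is a perfect square and $\omega_t=\sigma$ otherwise. Define

$$\gamma_0=\mu D,\qquad\gamma_t=\omega_t\gamma_{t-1},\qquad y_t=-\eta\sum_{i<t}\gamma_i,\qquad y_\infty=\lim_ty_t.$$

Let $h'$ interpolate linearly between the values $h'(y_t)=\gamma_t$, with $h'(y_\infty)=0$ and with slope $\mu$ outside $[y_\infty,0]$. Its slope on $[y_t,y_{t-1}]$ is $(1-\omega_t)/\eta\in[\mu,L]$. Also $|y_\infty|\le\eta\gamma_0/(1-\sigma)=D$. Hence

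$$f(x)=h\bigl(x^{(1)}\bigr)+\frac\mu2\sum_{i\ge2}\bigl(x^{(i)}\bigr)^2$$

belongs to $\mathcal F_n$. Its GD iterates, their gradients and its minimizer lie on the first axis, at $y_t$, $\gamma_t$ and $y_\infty$ respectively.

Let $T$ be a perfect square. The point $\hat x_T$ is determined by $\omega_1,\ldots,\omega_{T-1}$. Whatever the later choices are:

- $\omega_T=\sigma$ gives $y_T-y_\infty\ge\eta\sigma\gamma_{T-1}$;
- $\omega_T=\sigma'$ gives $y_T-y_\infty\le\eta\sigma'\gamma_{T-1}/(1-\sigma)=\eta\sigma\gamma_{T-1}/2$.

One of the two choices therefore forces $\|\hat x_T-x_f^*\|\ge\eta\sigma\gamma_{T-1}/4$. Make such a choice at each square in turn. Since $\gamma_{T-1}\ge\gamma_0\sigma^{T-1}(\sigma'/\sigma)^{\sqrt T}$, the resulting function satisfies $\limsup_T\|\hat x_T-x_f^*\|^{1/T}\ge\sigma$. ∎

## Appendix D. Proof of Theorem V.1

Definition (2) applies to any finite set, and taking $V=\{0\}$ shows that $R^\star\le R$. Below, $X$ is uniform on $\mathcal C$.

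*Part 2.* Put $\Phi(V)=H(X+V)-R\operatorname{codim}V$. This function takes finitely many values and vanishes at $\{0\}$ and at $\mathbb R^n$.

The coset of $V\cap V'$ carries the same information as the pair of cosets of $V$ and $V'$. The coset of $V+V'$ is a function of either one. Submodularity of entropy and the dimension formula give

$$\Phi(V\cap V')+\Phi(V+V')\le\Phi(V)+\Phi(V').$$

The sum of two minimizers of $\Phi$ is therefore a minimizer, so there is a unique largest minimizer. The symmetry group preserves $\Phi$, and hence preserves this subspace. By irreducibility, it is $\{0\}$ or $\mathbb R^n$. Thus $\Phi\ge0$, which gives $R^\star\ge R$.

*Part 3.* Consider the following condition: for every forest with vertex set $\mathcal C$ and at most $n$ edges, the edge vectors are linearly independent. It holds for a simplex. It also holds for almost every $N$-tuple of points. Indeed, the edge vectors of a forest can be prescribed freely, so dependence confines the tuple to the zero set of a nonzero polynomial.

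Assume the condition, and let $\dim V=v<n$. Suppose the cosets of $V$ divide $\mathcal C$ into classes of sizes $k_j+1$. Spanning trees of the classes form a forest with $\sum_jk_j$ edge vectors, all in $V$. Hence $\sum_jk_j\le v$.

By convexity, $(k+1)\log_2(k+1)\le\frac kn(n+1)\log_2(n+1)$ for $0\le k\le n$. Since $N\ge n+1$,

$$H(X\mid X+V)=\frac1N\sum_j(k_j+1)\log_2(k_j+1)\le\frac vn\log_2N=vR.$$

It follows that $H(X+V)\ge(n-v)R$.

*Part 1.* Every codebook contains $n+1$ affinely independent points. Take $P$ uniform on them and apply the computation in part 3.

*Part 4.* The coordinate hyperplanes give $R^\star\le\min_i\log_2|\mathcal C_i|$. Conversely, let $\operatorname{codim}V=k$. Choose a set $J$ of $k$ coordinates whose coordinate subspace meets $V$ only at the origin. Given the coordinates of $X$ outside $J$, the coset $X+V$ determines those in $J$. The coordinates are independent, so

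$$H(X+V)\ge\sum_{i\in J}\log_2|\mathcal C_i|\ge k\min_i\log_2|\mathcal C_i|.\qquad∎$$
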